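# Superexponentially Many Stable Stationary Points in Turbo Decoding of Good Linear Codes

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Ikeda, Tanaka, and Amari characterized the stationary points of turbo decoding geometrically and gave an eigenvalue test for their stability. This paper determines how many points can pass that test, up to a constant factor in the exponent. With $N$ information bits there are never more than $N^{2N}$. Conversely, for every binary symmetric channel and every rate below its capacity, we construct turbo codes with linear block constituents that have at least $N^{cN}$ stable stationary points with probability $1-e^{-cN}$, although exact bitwise decoding is correct. Here $c>0$ depends on the channel and the rate. On a typical received word, the decoder therefore has far more attractors than there are possible channel outputs. These constituents are not claimed to be efficiently decodable, but a variant with polynomial-time constituent decoders has $(\ln N)^{cN}$ stable points with probability $1-1/N$. For arbitrary positive likelihoods on trellises of width $W\le N$, the worst-case number lies between $W^{(1-o(1))N}$ and $W^{(2+o(1))N}$ as $W\to\infty$.

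**Key words:** turbo code; stationary point; stability; belief propagation.

## 1. Introduction

A turbo decoder [1] iterates a nonlinear map on $N$ real messages. The map always has a stationary point [2, 3]. Richardson gave conditions for uniqueness and stability [2], and several stationary points may coexist [4]. Ikeda, Tanaka, and Amari [5] described every stationary point through an $e$-flat and an $m$-flat submanifold, identified it as a critical point of a cost function, and expressed its stability in terms of Fisher information matrices. One might hope to strengthen these results by showing that, for a good code and typical noise, only a few points meet all of these conditions.

The counting question has mainly been studied for belief propagation, of which turbo decoding is an instance [6]. Knoll et al. [7] enumerated fixed points of small models by homotopy continuation. Watanabe determined the generic number of complex fixed points of binary models on graphs [8], and constructed surfaces of fixed points that are saddles of the Bethe free energy [9]. In a pairwise binary model, the number of nondegenerate fixed points is at most exponential in the number of messages. Indeed, taking partial products of messages as extra unknowns gives a cubic system of linear size, to which Bézout's inequality applies. For turbo decoding, exponentially many stable points are obtained from disjoint copies of a bistable example. We know of no larger published lower bound, even for a received word chosen by an adversary.

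This paper shows that the correct order is $N^{\Theta(N)}$. It is attained by the undamped decoder, for linear codes at any rate below capacity, on almost every received word. We first show that two constituent decoders can perform gradient descent on a sum of squares. We then express a system with $n!$ solutions by $O(n)$ parity checks with prescribed received values. Finally, we attach a bistable memory cell to each check, so that some state of the memory converts the actual received values into the prescribed ones. The first step also determines the dependence on the trellis width, within a factor of two in the exponent.

## 2. Turbo Decoding as a Rational Map

### 2.1. Turbo codes

We use the block code model of [5]. A uniformly random word $x\in\{-1,+1\}^N$ is sent together with two parity words $y_1(x),y_2(x)\in\{-1,+1\}^L$, so the rate is $N/(N+2L)$. The code is *linear* if every parity bit is a monomial $\chi(x)=\prod_{i\in I}x_i$. The empty monomial is allowed and serves to equalize the two lengths.

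The channel is a binary symmetric channel (BSC) with error probability $(1-\tanh\beta)/2$, where $0<\beta<\infty$. For the received word $(\tilde x,\tilde y_1,\tilde y_2)$, put

$$f(x)=\exp\big(\beta\tilde x\cdot x+\beta\tilde y_1\cdot y_1(x)\big),\qquad g(x)=\exp\big(\beta\tilde y_2\cdot y_2(x)\big).$$

The posterior is proportional to $fg$. Maximum posterior marginal (MPM) decoding selects the more probable value of each bit.

We use three standard facts [10].

* **(C1)** For $D\ge k$ there is a binary linear code with $k$ inputs, minimum distance at least $D$, and length $O(D)$.
* **(C2)** At every rate below capacity there are systematic linear codes whose maximum-likelihood error probability is exponentially small in the length.
* **(C3)** Let $\zeta=1/\cosh\beta<1$. If a codeword is at distance $d$ from the transmitted one, its likelihood ratio $\ell$ against the transmitted one satisfies $\mathbb E\sqrt\ell=\zeta^d$.

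A function has *trellis width* $W$ if, for some ordering $\pi$ of the bits, it equals $\alpha^TM_1(x_{\pi(1)})\cdots M_N(x_{\pi(N)})\,\omega$ with nonnegative vectors and nonnegative $W\times W$ matrices. A convolutional constituent with $W$ states has this form.

### 2.2. The decoding map

Extend a function $f\ge0$ to the cube $[-1,1]^N$ as the multi-affine polynomial

$$f(u)=\sum_xf(x)\prod_i\frac{1+u_ix_i}{2}.$$

Polynomial descriptions of this kind are standard; see, for example, [11]. If $u$ is the vector of prior means, the vector of extrinsic means is

$$E_f(u)_i=\frac{\partial_if(u)}{f(u)|_{u_i=0}}\in[-1,1].\tag{1}$$

In the coordinates $u=\tanh\xi_2$ and $v=\tanh(\xi_1+\beta\tilde x)$, the two half-steps in [5, Eqs. (5), (6)] are $u=E_g(v)$ and $v=E_f(u)$. Thus the stationary points are the fixed points of

$$\Theta=E_g\circ E_f .$$

When $f$ and $g$ are positive, all fixed points lie in the open cube.

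**[Definition 1]** A fixed point $u$ is *stable* if every eigenvalue of $D\Theta(u)$ has modulus less than 1.

These are the eigenvalues of the matrix $\mathcal T$ in [5, Theorem 4], so this is exactly the condition of that theorem.

Scaling $f$ does not change $E_f$. If $f$ is a product of functions on disjoint sets of bits, then $E_f$ acts separately on each set.

Call a bit *private* to $f$ if $g$ does not depend on it, and vice versa. By (1), a constituent receives the message 0 on its private bits. We may therefore average them out without changing the fixed points on the shared bits. In the order (private to $f$, shared, private to $g$), the full Jacobian is block triangular. Its diagonal blocks are $0$, the Jacobian of the averaged pair, and $0$.

### 2.3. Robust fixed points

The construction starts with hard constraints and softens them, so it needs a quantitative form of stability. Vectors carry the Euclidean norm and matrices the operator norm, while $\|f\|=\max_x|f(x)|$. For a matrix $T$, let

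$$\mu(T)=\sum_{k\ge0}\|T^k\|.$$

This is finite exactly when the spectral radius of $T$ is less than 1. If $T$ is block triangular with diagonal blocks $T',T''$ and off-diagonal block $U$, expanding its powers gives

$$\mu(T)\le\mu(T')+\mu(T'')+\|U\|\,\mu(T')\,\mu(T'').\tag{2}$$

**[Definition 2]** Let $f,g\ge0$ be nonzero and let $M\ge\max(N,2)$. A fixed point $u\in[-1,1]^N$ is *$M$-robust* if $\mu(D\Theta(u))\le M$ and

$$f(u)\ge\|f\|/M,\qquad g(E_f(u))\ge\|g\|/M.\tag{3}$$

Every partial derivative of $f$, of any order, is bounded by $\|f\|$ on the cube. The denominators in (1) are at least $f(u)/2$. Hence (3) alone bounds the first two derivatives of $\Theta$ by $M^{O(1)}$ at all points of the cube within distance $M^{-O(1)}$ of $u$.

**[Lemma 1]** There is an absolute constant $A$ with the following property. Let $u$ be $M$-robust for $(f,g)$. Let $f',g'\ge0$ satisfy $\|f'-f\|\le\varepsilon\|f\|$ and $\|g'-g\|\le\varepsilon\|g\|$, where $\varepsilon\le M^{-A}$. Then $(f',g')$ has an $M^A$-robust fixed point within distance $M^A\varepsilon$ of $u$. The same holds inside a linear subspace that contains $u$ and is preserved by both decoding maps, with the Jacobians restricted to it.

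**(Proof)** Let $\Theta'$ be the new map. By the preceding bounds there is $K=M^{O(1)}$, with $K\ge M$, such that the following holds for $\varepsilon\le1/K$ on the part of the cube within $1/K$ of $u$. Both pairs satisfy (3) with $4M$ in place of $M$, the second derivative of $\Theta$ is bounded by $K$, and $\Theta'-\Theta$ and its derivative are bounded by $\delta=K\varepsilon$.

Put $T=D\Theta(u)$ and $|s|_*=\sum_k\|T^ks\|$. Then

$$\|s\|\le|s|_*\le K\|s\|,\qquad |Ts|_*\le(1-1/K)|s|_*.$$

Take $A$ so large that $\delta\le1/(6K^5)$. Consider the convex set of points $u'$ of the cube with $|u'-u|_*\le r=2K^2\delta$. On this set, $D\Theta'-T$ has $*$-norm at most

$$K(\delta+Kr)\le3K^4\delta\le\frac1{2K}.$$

Also $|\Theta'(u)-u|_*\le K\delta=r/(2K)$. Thus $\Theta'$ maps the set into itself and contracts it by the factor $1-1/(2K)$. Its fixed point is within $2K^3\varepsilon$ of $u$ and has $\mu\le2K^2$. The argument is unchanged inside a subspace. ∎

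### 2.4. Gradient descent inside the decoder

A *channel factor* is a positive function $P(x,y)$ whose average over $y$ is 1 for every $x$. It defines a conditional distribution of $y$ given $x$, and its extension has the form

$$P(z,\lambda)=1+\lambda\cdot\Gamma(z)+O(\|\lambda\|^2).$$

The *mean map* $\Gamma$ is the multi-affine extension of $\mathbb E[y\mid x]$. By (1), on the input $(z,\lambda)$ the factor sends

$$\Gamma(z)+O(\|\lambda\|)\ \text{ to } y,\qquad D\Gamma(z)^T\lambda+O(\|\lambda\|^2)\ \text{ to } x.\tag{4}$$

These are the forward and backward passes of backpropagation. A relation between backpropagation and belief propagation was pointed out by Eaton [12]. Here we also make the decoder store the argument and update it.

Fix $n$ and an odd number $m$. Take $m+3$ blocks of $n$ bits,

$$x^0,\ \bar x^0,\ x^1,\ \dots,\ x^{m-1},\ x^m,\ \bar x^m .$$

For $l<m$, let $P_l$ be a channel factor from $x^{l-1}$ to $x^l$ with mean map $\Gamma_l$. Let $P_m$ be a channel factor from $x^{m-1}$ to $(x^m,\bar x^m)$ with mean map $(\Gamma_m,\Gamma_m)$. Put $\Phi=\Gamma_m\circ\cdots\circ\Gamma_1$.

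Let $\Delta$ be the indicator of $x^0=\bar x^0$. A *soft equality* $\Delta_\varepsilon$ is a positive function of the products $(x^0_i\bar x^0_i)_{i\le n}$ that equals 1 when $x^0=\bar x^0$ and is at most $\varepsilon$ otherwise. For $0<\gamma<1/n$ put $Q=1-\gamma\,x^m\cdot\bar x^m$, and define

$$f=\Delta\,P_1P_3\cdots P_m,\qquad g=\Delta_\varepsilon\,P_2P_4\cdots P_{m-1}\,Q.\tag{5}$$

**[Theorem 1]** Let $Z\subset[-\frac12,\frac12]^n$ be a finite set of zeros of $\Phi$ at which $D\Phi$ is invertible.

(a) If $\gamma$ is small enough, and then $\varepsilon$ is small enough, the pair (5) has $|Z|$ distinct fixed points that are $M$-robust for some finite $M$.

(b) Let $m=1$. Suppose that $B\ge2^n$, that $\|D\Phi^{-1}\|\le B$ on $Z$, and that the points of $Z$ are at least $1/B$ apart. For an absolute constant $A'$, it suffices that $\gamma\le B^{-A'}$ and $\varepsilon\le\gamma^{A'}$. The fixed points are then $(\min\Delta_\varepsilon)^{-A'}$-robust and at least $1/(4B)$ apart.

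**(Proof)** Let $a,\bar a$ be the inputs of $f$ on $x^0,\bar x^0$. Both $f$ and $g$ are invariant under each transposition $x_i^0\leftrightarrow\bar x_i^0$, so $\Theta$ preserves the subspace $V=\{a=\bar a\}$. In the first three steps we work in $V$ and replace $\Delta_\varepsilon$ by $\Delta$.

*Step 1: The fixed points.* Write $z^l$ for the forward message on $x^l$ and $\lambda^l$ for the backward one. Put $a\boxplus a'=(a+a')/(1+aa')$ componentwise. On $V$, the factor $\Delta P_1$ acts as $P_1$ with input $z^0=a\boxplus a$. It returns $a\boxplus\lambda^0$ on both $x^0$ and $\bar x^0$, where $\lambda^0$ is the backward output of $P_1$. The factor $\Delta$ in $g$ exchanges these two messages. One iteration therefore gives

$$a\ \leftarrow\ a\boxplus\lambda^0 .$$

The factor $Q$ returns $(\lambda^m,\bar\lambda^m)=-\gamma(\bar z^m,z^m)$, up to cubic terms. Hence each $z^0\in Z$ gives a fixed point, independent of $\gamma$, with $z^l=\Gamma_l(z^{l-1})$ and all backward messages zero. The Jacobian there is $T_0+\gamma T_1$, where $\gamma T_1$ is the response of $Q$.

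*Step 2: The linearization.* By (4), variations of the backward messages do not depend on variations of the forward messages. Under $T_0$ they move toward $x^0$ and are gone after $(m+1)/2$ iterations. From then on $\delta a$ is constant. After $(m-1)/2$ more iterations, the forward variations are those obtained from $\delta a$ by the chain rule.

Thus $T_0^{m+1}=T_0^m$, and $\Pi=T_0^m$ is a projection whose range is parametrized by $\delta a$. The map $T_0$ is the identity on that range and satisfies $T_0^m=0$ on $\ker\Pi$. Let

$$J=D\Phi(z^0),\qquad S_1=\operatorname{diag}(1-a_i^2),\qquad S_2=\operatorname{diag}\frac{2(1-a_i^2)}{(1+a_i^2)^2}.$$

A vector in the range of $\Pi$ produces $\delta z^m=\delta\bar z^m=JS_2\,\delta a$. The map $T_1$ returns both variations with the opposite sign. Iterating $T_0$ carries them back to $\delta\lambda^0=-2J^TJS_2\,\delta a$ and adds $S_1\delta\lambda^0$ to $a$. Therefore, in the coordinate $\delta a$,

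$$\Pi T_1\Pi=-H,\qquad H=2S_1J^TJS_2 .$$

*Step 3: Contraction.* The matrix $H$ is self-adjoint and positive definite for the inner product with matrix $S_2S_1^{-1}$. Use this inner product on the range of $\Pi$, and let $h>0$ be the least eigenvalue of $H$. On $\ker\Pi$ use the norm $\sum_{k<m}2^k\|T_0^kq\|$, in which $T_0$ has norm at most $1/2$.

Let $b\ge h$ bound the four blocks of $T_1$ in these norms. Give a vector with components $s\in\operatorname{ran}\Pi$ and $q\in\ker\Pi$ the norm $\max(|s|,(2b/h)|q|)$. For $\gamma\le h/(12b^2)$, the image $(s',q')$ of a unit vector under $T_0+\gamma T_1$ satisfies

$$|s'|\le1-\gamma h+\frac{\gamma h}2,\qquad\frac{2b}{h}|q'|\le\frac{2\gamma b^2}{h}+\frac12+\gamma b\le\frac34 .$$

The Jacobian on $V$ thus contracts by the factor $1-\gamma h/2$.

*Step 4: Softening.* Restore $\Delta_\varepsilon$ in $g$ and apply Lemma 1 inside $V$. By symmetry, the Jacobian at the new fixed point preserves $V$ and each of the $n$ lines on which only $\delta a_i=-\delta\bar a_i$ is nonzero. It remains to examine these lines.

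Let $v_i=a_i\boxplus\lambda_i^0$ be the output of $f$ on the $i$-th pair. On the $i$-th line, $DE_f$ multiplies by $-(1-v_i^2)/(1-a_i^2)$. Averaging $\Delta_\varepsilon$ over the other pairs, with their incoming messages as priors, gives a multiple of $1+\rho_ix_i^0\bar x_i^0$ with $|\rho_i|\le1-\min\Delta_\varepsilon$. So $DE_g$ multiplies by $-\rho_i$ on this line, and $a_i=\rho_iv_i$. The eigenvalue is

$$\rho_i\,\frac{1-v_i^2}{1-\rho_i^2v_i^2},$$

whose modulus is at most $1-\min\Delta_\varepsilon$. This proves (a).

For (b), note that $\|P_1\|\le4^n$ and $\|Q\|\le2$. At the points of Step 1, the values of $f$ and $g$ in (3) are at least $2^{-n}$, so (3) holds with $M=B^{O(1)}$. Consequently $b$, $1/h$, and the distortion of the norm in Step 3 are all $B^{O(1)}$. This gives $\mu\le B^{O(1)}/\gamma$ on $V$. Since $a\mapsto a\boxplus a$ is 2-Lipschitz, these points are at least $1/(2B)$ apart. Lemma 1 and Step 4 now give the stated bounds. ∎

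## 3. The Number of Stable Stationary Points

### 3.1. Upper bounds

**[Theorem 2]** A pair of positive functions on $N$ bits has at most $N^{2N}$ stable stationary points. If both have trellis width $W$, then for every integer $k\ge1$ it has at most $(k+2)^{2N+4WN/k}$.

**(Proof)** At a stable point $I-D\Theta$ is invertible. The point therefore gives an isolated complex solution of the $2N$ equations

$$v_i\,f(u)|_{u_i=0}=\partial_if(u),\qquad u_i\,g(v)|_{v_i=0}=\partial_ig(v).\tag{6}$$

Each has degree at most $N$. By Bézout's inequality, the number of isolated solutions is at most the product of the degrees.

For the second bound, cut each trellis into $\lceil N/k\rceil$ segments of at most $k$ bits. At each interior cut, take the forward and backward state vectors as new unknowns. This adds at most $4WN/k$ unknowns, each defined from the neighboring cut by an equation of degree at most $k+1$. In terms of them, the equations (6) have degree at most $k+2$. The new unknowns are polynomial functions of $(u,v)$, so isolated solutions remain isolated, and Bézout's inequality applies again. ∎

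In particular, convolutional constituents with $W$ states allow at most $(W+2)^{6N}$ stable points, whatever the interleaver.

### 3.2. Dependence on the trellis width

Let $e=(e_1,\dots,e_n)$ be the elementary symmetric polynomials in $n$ variables. They are multi-affine. If $t$ has distinct entries, the solutions of $e(z)=e(t)$ are the $n!$ permutations of $t$, and $De$ is invertible at each of them. The degree $n!$ of this map also underlies Strassen's lower bound in algebraic complexity [13].

Let $S(N,W)$ be the largest number of stable stationary points among pairs of positive functions of trellis width $W$ on $N$ bits.

**[Theorem 3]** If $m$ is odd, $N\ge(m+3)n$, and $W\ge2n+2$, then $S(N,W)\ge(n!)^m$. Consequently, as $w=\min(W,N)\to\infty$,

$$(1-o(1))\,N\ln w\ \le\ \ln S(N,W)\ \le\ (2+o(1))\,N\ln w .$$

**(Proof)** Put $\kappa=2^{-n}/(8n)$ and $r_0=1/2$. Given $r_{l-1}$, choose $t^l\in(-r_{l-1},r_{l-1})^n$ with distinct entries, and set

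$$\Gamma_l(z)=\kappa\big(e(z)-e(t^l)\big).$$

By the inverse function theorem there is $0<r_l\le1/2$ such that every point of $(-r_l,r_l)^n$ has $n!$ regular preimages under $\Gamma_l$ in $(-r_{l-1},r_{l-1})^n$. Hence $\Phi$ has $(n!)^m$ regular zeros in $(-\frac12,\frac12)^n$.

Each component of $\Gamma_l$ is bounded by $1/(4n)$ on the cube. Thus

$$P_l=1+x^l\cdot\Gamma_l(x^{l-1})\quad(l<m),\qquad P_m=1+(x^m+\bar x^m)\cdot\Gamma_m(x^{m-1})$$

are channel factors. Apply Theorem 1(a), with the soft equality that charges a factor $\varepsilon$ for each unequal pair. Then use Lemma 1 to replace $\Delta$ in $f$ by a soft equality of the same kind with a much smaller parameter. This gives a positive pair with $(n!)^m$ stable points. Bits that appear in neither function pad the length to $N$.

To check the width, write

$$P_l=\sum_j\Big(\frac1n+x^l_j\,\Gamma_{l,j}(x^{l-1})\Big).$$

Every summand is positive and depends on $x^{l-1}$ only through its number of $+1$ entries. A trellis first counts these entries and then reads the outputs, choosing one position $j$ at which to move to a final state. This needs $n+2$ states. The factor $P_m$ is treated in the same way with $2n$ summands. Reading $x^0$ and $\bar x^0$ alternately doubles the number of counting states to $2n+2$. The factors $\Delta_\varepsilon$ and $Q=\sum_j(1/n-\gamma x^m_j\bar x^m_j)$ need two and four states. Trellises on disjoint bits can be concatenated.

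For the asymptotic lower bound take $n=\lfloor w/\ln w\rfloor$ and the largest admissible $m$. Then $mn\ge N-5n=(1-o(1))N$ and $\ln n!=(1-o(1))\,n\ln w$. The upper bound follows from Theorem 2, with $k=\lceil W\ln W\rceil$ when $W\le N$. ∎

### 3.3. Linear constituents with prescribed signs

The likelihoods in Theorem 3 use finely tuned real weights. A linear code of positive rate on a BSC supplies only $O(N)$ terms, all with coefficient $\pm\beta$. From now on $\beta$ is fixed, and implied constants may depend on it.

A *sign product of length $k$* is a function $\exp(\beta\sum_{j\le k}\sigma_j\chi_j)$, where the $\chi_j$ are monomials and $\sigma_j=\pm1$. The next lemma uses the familiar device of cancelling inconsistent gate values by summing over an auxiliary sign, as in counting reductions for cubic polynomials [14].

**[Lemma 2]** Consider a Boolean circuit with $G$ gates of fan-in at most two, inputs $x$, a vector $r$ of $O(G)$ uniformly random inputs, and outputs $o_1,\dots,o_k\in\{-1,+1\}$. There is a sign product of length $O(G+k)$ in $x$, $y_1,\dots,y_k$, and $O(G)$ further bits whose average over the further bits is proportional to a channel factor with

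$$\mathbb E[y_j\mid x]=\kappa\,\mathbb E_r\,o_j(x,r),\qquad\kappa=\tanh\beta\,\Big(\frac{\tanh8\beta}{2}\Big)^G .$$

**(Proof)** The further bits are $r$ and three bits $p_i,s_i,q_i$ for each gate $i$. Regard $p_i$ as a claimed value of the gate. Let $\tau_i=1$ if $p_i$ is the correct function of the claimed inputs of the gate, and $\tau_i=s_i$ otherwise.

The function $\tau_i$ is $\pm1$-valued and depends on at most four bits. Its Fourier coefficients are therefore multiples of $1/8$ with absolute sum at most 4. Thus $8q_i\tau_i$ is a sum of at most 32 signed monomials. With $i(j)$ the gate that gives $o_j$, take

$$\exp\Big(8\beta\sum_iq_i\tau_i+\beta\sum_jy_j\,p_{i(j)}\prod_iq_i\Big).$$

Summing over $y$ and then over $q$ gives a constant. After normalization, given $x$, the bits $r,p,s$ are uniform. Given these, the $q_i$ are independent with means $\tau_i\tanh8\beta$. Hence

$$\mathbb E[y_j\mid x]=\tanh\beta\,(\tanh8\beta)^G\;\mathbb E_{r,p,s}\Big[p_{i(j)}\prod_i\tau_i\Big].$$

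Averaging over $s$ cancels every $p$ except the true evaluation of the circuit, which has probability $2^{-G}$. ∎

**[Theorem 4]** For every $n$ there are sign products $f,g$ of length $O(n)$ on $O(n)$ bits with $n!$ fixed points that are $e^{O(n)}$-robust and pairwise at least $e^{-O(n)}$ apart.

**(Proof)** Take $t_i=\frac12\cos\frac{i\pi}{n+1}$ for $1\le i\le n$. With $U_n$ the Chebyshev polynomial of the second kind,

$$\psi(X):=\prod_i(X-t_i)=4^{-n}U_n(2X)=\sum_k(-1)^k\binom{n-k}{k}16^{-k}X^{n-2k}.\tag{7}$$

At a root $\cos\vartheta$ of $U_n$ we have $|U_n'|=(n+1)/\sin^2\vartheta$, so $|\psi'(t_i)|\ge4^{-n}$. A variation $\delta e$ moves the root $t_i$ by

$$-\sum_j(-1)^j\,\delta e_j\,t_i^{n-j}\big/\psi'(t_i).$$

Thus the entries of $De^{-1}$ are at most $4^n$ in modulus at every permutation of $t$. Distinct permutations are $\Omega(n^{-2})$ apart.

Next we compute $e(x)-e(t)$ in expectation. Draw a uniform $s\in\{0,1\}^n$ and two more uniform bits for each position. Put $Y=\prod_{i:s_i=1}x_i$. Put $Y'=(-1)^{|s|/2}$ if all maximal runs of ones in $s$ have even length and both extra bits are zero wherever $s_i=1$. Otherwise put $Y'=0$. Exactly $\binom{n-k}{k}$ strings of weight $2k$ have only even runs, so (7) gives

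$$\mathbb E\big[\mathbf 1\{|s|=j\}(Y-Y')\big]=2^{-n}\big(e_j(x)-e_j(t)\big).$$

If $|s|=j$, let $o_j$ be $Y$ or $-Y'$ according to a fair coin. Otherwise let $o_j=0$. Finally, replace the value 0 by an independent fair sign. All $n$ outputs can be computed with $O(n)$ gates in total, since both counting the ones in $s$ and decoding that count take linear size [15].

List each output twice and apply Lemma 2. We obtain a channel factor $P_1$ with mean map $(\Gamma_1,\Gamma_1)$, where $\Gamma_1=\kappa'(e-e(t))$ and $\kappa'\ge e^{-O(n)}$. Theorem 1(b) applies to the $n!$ permutations of $t$, with $B=e^{O(n)}$. We realize the remaining factors in the following order.

1. A circuit of size $O(n)$ chooses $j$ uniformly from $1,\dots,2^{\lceil\log_2n\rceil}$. It outputs $-x_j^1\bar x_j^1$, or a fair sign if $j>n$. Apply Lemma 2 and substitute $+1$ for the single output bit. The result averages to a multiple of $1-\gamma\,x^1\cdot\bar x^1$. Adding $O(n)$ idle gates gives $e^{-O(n)}\le\gamma\le B^{-A'}$.
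2. Encode the products $x_i^0\bar x_i^0$ by a code from (C1) of distance $D$, and give every check the sign $+1$. This is a multiple of a soft equality with $\varepsilon=e^{-2\beta D}$ and minimum at least $e^{-O(D)}$. Some $D=O(n)$ gives $\varepsilon\le\gamma^{A'}$. Theorem 1(b) now provides $n!$ fixed points that are $e^{O(n)}$-robust.
3. Replace $\Delta$ in $f$ in the same way, with a larger distance that is still $O(n)$. By Lemma 1, the fixed points survive and remain separated.

The further bits from the two uses of Lemma 2 are private to $f$ and to $g$, respectively. Restoring them preserves $e^{O(n)}$-robustness by Section 2.2 and (2), because (3) holds automatically for sign products of length $O(n)$. ∎

### 3.4. Typical received words

The signs required by Theorem 4 are exponentially unlikely to be received. We now let the decoder supply them itself.

**[Theorem 5]** Fix a BSC with $0<\beta<\infty$ and a positive rate $R$ below its capacity. There is $c>0$ such that, for all large $N$, some linear turbo code with $N$ information bits and rate at least $R$ has the following property. With probability at least $1-e^{-cN}$, MPM decoding returns the transmitted word and turbo decoding has at least $N^{cN}$ stable stationary points.

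**(Proof)** We first build a code of total length $O(n)$ with $n!$ stable points, and then adjust the rate.

*Step 1: The code.* Let $(f_*,g_*)$ be the pair of Theorem 4. Call its $n_1=O(n)$ bits the *working bits* $w$. Each of $f_*,g_*$ is given by a list of monomials $\chi_k$ with *target signs* $\sigma_k$. Add two kinds of entries to the first list:

* each monomial $w_i$, with target sign $-\tilde w_i$, where $\tilde w_i$ is its received systematic value;
* each check of a code from (C1) on $w$ with distance $D_1$, entered twice with opposite target signs.

Only the target signs depend on the noise. The monomials do not. Let $n_2$ be the total number of entries in the two lists.

For each entry $k$, introduce three new information bits $b_k,b_k',b_k''$, called a *cell*. The encoders send the following parity bits.

1. For each entry $k$ of its list, the encoder sends $b_k\chi_k(w)$.
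2. Encoder 1 sends a code from (C1) of distance $D_2$ on the bits $(b_k)_k$.
3. Each encoder sends a *locking code* from (C1) of distance $D_3$ on the $2n_2$ products $b_kb_k'$ and $b_kb_k''$.

All these parity bits are monomials. We choose $D_1,D_2,D_3$, in this order, as sufficiently large constant multiples of $n$.

Multiplying every information bit by its transmitted value conjugates the decoding map by a change of signs. We may therefore assume that the all-$(+1)$ word is sent.

*Step 2: Reliability.* Divide the other information words into three classes.

* Fewer than $2^{n_1}$ words have all cell bits equal to $+1$. Their codewords are at distance at least $D_1$ from the transmitted one.
* Among the rest, at most $2^{n_1+n_2}$ words have every cell constant. Their distance is at least $D_2$.
* At most $2^{n_1+3n_2}$ words remain. Their distance is at least $D_3$.

By (C3), the maximum-likelihood error probability is at most

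$$2^{n_1}\zeta^{D_1}+2^{n_1+n_2}\zeta^{D_2}+2^{n_1+3n_2}\zeta^{D_3}.$$

Since $n_2$ does not depend on $D_2$ or $D_3$, this can be made at most $e^{-n}$.

*Step 3: Exact locks.* Let $\Lambda_1,\Lambda_2$ be the likelihoods of the two locking codes, normalized to equal 1 when all cells are constant. Up to scaling, the constituent functions are $\Lambda_1F_1$ and $\Lambda_2F_2$, where

$$F_1=C(b,b',b'')\exp\Big(\beta\tilde w\cdot w+\beta\sum_{k\in\text{list }1}\tilde y_kb_k\chi_k(w)\Big),\qquad F_2=\exp\Big(\beta\sum_{k\in\text{list }2}\tilde y_kb_k\chi_k(w)\Big).$$

Here $C$ collects the systematic observations of the cells and the code in item 2. For every received word, $\max F_r/\min F_r\le e^{O(n)}$, with a constant independent of $D_3$.

Let $\Lambda$ be the indicator that all cells are constant, and consider the pair $(\Lambda F_1,\Lambda F_2)$. Set all three messages of cell $k$ equal to

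$$b_k^*=\sigma_k\tilde y_k\in\{-1,+1\}.$$

Every check then acts with its target sign. The added entries cancel the systematic term and one another. On the working bits, the two functions reduce to multiples of $f_*$ and $g_*$.

Now consider the output of either constituent on a bit of cell $k$, and let $u',u''$ be the inputs on the other two bits of that cell. Because of $\Lambda$, the weight of the value $-b_k^*$ is divisible by

$$(1-b_k^*u')(1-b_k^*u''),$$

while the weight of $b_k^*$ is positive at the chosen messages. So the output there is $b_k^*$, and all its first derivatives vanish.

Each of the $n!$ fixed points $u$ of Theorem 4 therefore extends to a fixed point of $(\Lambda F_1,\Lambda F_2)$. Its Jacobian is

$$\begin{pmatrix}D\Theta_*(u)&U\\0&0\end{pmatrix},$$

where $\Theta_*$ is the decoding map of $(f_*,g_*)$. Condition (3) holds with $M=e^{O(n)}$, which also gives $\|U\|\le e^{O(n)}$. By (2), the extended points are $e^{O(n)}$-robust, uniformly in the received word and in $D_3$.

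*Step 4: Noisy locks.* By (C3), Markov's inequality, and a union bound,

$$\Pr\Big[\max_{r=1,2}\|\Lambda_r-\Lambda\|>\zeta^{D_3}\Big]\le2\cdot4^{n_2}\zeta^{D_3/2}.$$

Outside this event,

$$\|\Lambda_rF_r-\Lambda F_r\|\le\zeta^{D_3}e^{O(n)}\,\|\Lambda F_r\|.$$

Choose $D_3=O(n)$ so large that the exceptional probability is at most $e^{-n}$, that Lemma 1 applies, and that it moves each fixed point by less than half their minimum separation. The actual decoder then has $n!$ distinct stable fixed points. They lie in the open cube because the actual likelihoods are positive.

*Step 5: The rate.* Take $n=\lfloor\alpha N\rfloor$ with $\alpha>0$ small. Split the remaining information bits into two nearly equal parts. Protect each part by a code from (C2) of a fixed rate strictly between $R$ and capacity, and assign one of these codes to each encoder. For small $\alpha$, the total rate is at least $R$.

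On each part, one of the two constituent functions is a product of single-bit factors. Hence $\Theta$ is constant on these coordinates, and the $n!$ stable points persist. The maximum-likelihood error probability of the whole code is $e^{-\Omega(N)}$. MPM decoding minimizes the error probability of each bit, so its word error probability is at most $N$ times larger. Finally, $n!\ge N^{cN}$ for small $c>0$ and large $N$. ∎

The framework of [5] assumes that each constituent can be marginalized in polynomial time. We do not claim this for the codes of Theorem 5, but superexponential growth persists under that requirement.

**[Corollary 1]** For the same channel and rate there is $c>0$ such that, for all large $N$, some linear turbo code with $N$ information bits and rate at least $R$ has the following properties. Each iteration takes $N^{O(1)}$ arithmetic operations. With probability at least $1-1/N$, MPM decoding is correct and there are at least $(\ln N)^{cN}$ stable stationary points.

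**(Proof)** Let $c\le1$ be as in Theorem 5. Partition the information bits into blocks of sizes $N_i$ between $(2/c)\ln N$ and $(5/c)\ln N$, and use a code from Theorem 5 on each block. Each block can be marginalized by enumeration in polynomial time. Each fails to have the property of Theorem 5 with probability at most $N^{-2}$. If none fails, there are at least $\prod_iN_i^{cN_i}\ge(\ln N)^{cN}$ stable points. ∎

## 4. Conclusions

Every point counted above satisfies the submanifold conditions of [5, Theorem 3], passes the stability test of [5, Theorem 4], and is a critical point of the cost function of [5, Theorem 5]. By Theorems 2 and 5 of the present paper, these conditions can leave $N^{\Theta(N)}$ candidates, and no more. Assuming linearity, a rate below capacity, reliable MPM decoding, and typical BSC noise does not reduce this order. Bounding the trellis width does reduce it, as quantified in Theorem 3.

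The codes here are specially designed. The results make no claim about random interleavers, or about which stationary point is reached from the usual initial messages.

Two questions remain. One is to close the gap between the constants 1 and 2 in Theorem 3. The other is whether Theorem 5 extends to the Gaussian channel. Our memory cells correct the signs of the received values, which suffices on a BSC, but they do not correct the magnitudes.
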